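\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Dict}{\textsf{Dict}}
\newcommand{\enc}{\textsf{enc}}
\newcommand{\dec}{\textsf{dec}}

\title{An Area Law for Tokenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

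\begin{document}
\maketitle

\begin{abstract}
On Markov text, a dictionary of $d$ tokens brings the cross-entropy of a unigram model to within $O(1/\log d)$ of optimal \citep{rajaraman2024}. The same recipe is now applied to images and voxel grids, where a token can have any shape and the shapes are chosen after looking at the data. We determine how much tokenization can achieve in this setting. Consider any positive Markov random field whose interactions span $r\ge2$ dimensions. We show that the smallest excess loss per site, over all dictionaries of size $d$, all encoders whose output is decoded by concatenation, and all likelihood models with $b$ bits of state, is
\[
\Theta\Big(\big(\log d+b^{r/(r-1)}\big)^{-1/r}\Big).
\]
A unigram model therefore needs $\exp(\Theta(\varepsilon^{-r}))$ tokens to reach excess loss $\varepsilon$, and learnt shapes improve on fixed patches by at most a constant factor. For the Ising model we find the constants in the limit of weak coupling. In every dimension at least two, the best tokenizer has exactly half the excess loss of the best fixed layout. The proofs rest on the fact that a boundary which adapts to the data is paid for twice, once by the token on each side of it.
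\end{abstract}

\section{Introduction}

A tokenizer takes over part of the work of a language model. Dependencies inside a token are stored in the dictionary, and only the dependencies between tokens are left for the model to learn. \citet{rajaraman2024} made this quantitative. Transformers trained on Markov data can behave like unigram models for a long time \citep{makkuva2024,edelman2024}, and they proved that with a suitable tokenizer a unigram model is already nearly optimal. Its excess cross-entropy is $O(1/\log d)$ for a dictionary of size $d$. A toy tokenizer that cuts text into equal chunks attains this rate, and dictionaries learnt from data can have a much better constant. They asked how the picture changes for richer sources, and whether such sources allow finer comparisons between tokenizers.

The question has since become a practical one. Byte-pair encoding (BPE) has been extended to images and voxel grids, where it merges neighboring symbols into tokens of irregular shape \citep{zhang2025,elsner2024}. \citet{zhang2025} motivate their tokenizer by the unigram theory. Their guarantee, however, is for images whose rows or columns are independent. When the data is dependent in several directions, square patches give only $O(1/\sqrt{\log d})$, because a patch loses information along its whole perimeter. Can a tokenizer do better by choosing its shapes to suit the image?

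We answer this question for all positive Markov random fields with interactions in at least two directions. We prove the following.

\begin{enumerate}
\item If the interactions span $r\ge2$ dimensions, the optimal excess loss with $d$ dictionary entries and $b$ bits of model state is $\Theta((\log d+b^{r/(r-1)})^{-1/r})$ (Theorem~\ref{thm:main}). Tokens may be disconnected, the encoder may be arbitrary, and the likelihood may be summed over all tokenizations. No mixing assumption is needed, so critical and low-temperature fields are included.

\item That result concerns tokens which are decoded by concatenation. The unigram lower bound also holds for every other rule for placing tokens, including raster placement, as long as the tokenizer shortens the sequence by a factor $C(\log d)^{1/r}\log\log d$ (Theorem~\ref{thm:placement}). For comparison, fixed patches shorten it by a factor of order $\log d$.

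\item For the $D$-dimensional Ising model at small inverse temperature $\beta$, the optimal excess loss of a unigram model is asymptotic to $\frac14D\beta^2(\log_2d)^{-1/D}$. If the layout of the tokens may not depend on the image, the constant is $\frac12$ (Theorem~\ref{thm:ising}). In the plane, $d$ adaptive tokens are therefore worth about $d^4$ fixed ones.
\end{enumerate}

The main difficulty is adaptivity. A fixed cut costs the mutual information between its two sides. An encoder, however, chooses among exponentially many cuts after seeing the image, and conditioned on its choice the image need not be Markov or have any dependence across the cut. The third result shows that this freedom has real value, so the bound for fixed cuts is false for tokenizers. We replace it by a bound in terms of R\'enyi mutual information of order $1/2$, which holds for every source (Theorem~\ref{thm:cut}).

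\subsection{Related Work}

Our formulation and toy tokenizer follow \citet{rajaraman2024}. The closest later result is Proposition~2 of \citet{zhang2025}, which applies their theorem to each row or column of an image. \citet{zhang2025} also introduce a switching process that is dependent in both directions, and study it experimentally. Our lower bounds apply to that process (Example~\ref{ex:switch}). \citet{fesharaki2026} study how tokenization changes the loss of finite-context predictors on one-dimensional sources.

In source coding, \citet{lempel1986} showed that dictionary methods are asymptotically optimal for two-dimensional data, and \citet{xin2022} study when codes built from general shapes approach the entropy rate. \citet{reyes2016,reyes2017} relate the redundancy of coding a Markov random field in fixed strips to the mutual information between rows. The term \emph{area law} comes from physics, where \citet{wolf2008} bound the mutual information across a fixed cut by the size of the cut. \citet{chen2025} use mutual information across a fixed cut to bound the state size of a language model. We are not aware of an earlier lower bound of area-law type for cuts that depend on the data.

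Several tools are borrowed. The R\'enyi mutual information that we use was studied by \citet{tomamichel2018} and \citet{lapidoth2019}, and the latter give its expression as a singular value. Conditioning on the lengths and initial states of phrases is the device behind Ziv's inequality \citep[Chapter~13]{cover2006}. The isoperimetric inequality is that of \citet{loomis1949}. Our adaptive tokenizer picks the best of many nearly Gaussian costs, as in the random energy model of \citet{derrida1981}.

\paragraph{Notation.} Logarithms are natural unless a base is shown. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. The sites form the box $\Lambda=\{1,\dots,n\}^D$, and $m=n^D$. For $u\subseteq\Lambda$, we write $u^c=\Lambda\setminus u$, and $x_u$ is the restriction of $x$ to $u$. Implicit constants depend only on the source, together with any parameters shown as subscripts. In Appendix~\ref{app:ising} they do not depend on $\beta$ unless this is shown.

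\section{Formulation}

An \emph{image} is an element of $\A^\Lambda$, where $\A$ is a finite alphabet with at least two letters. The letters may be pixel values or the codes of a vector quantizer. A \emph{pattern} is a map $w:S\to\A$, where the \emph{shape} $S\subset\Z^D$ is any finite set containing the origin. Its size is $|S|$.

\begin{definition}[Tokenizer]
A tokenizer has a finite set of tokens, each of which carries a pattern from a dictionary $\Dict$. Given a sequence $\bm t=(t_1,\dots,t_j)$, a \emph{placement rule} computes the \emph{anchor} $a_i\in\Z^D$ of $t_i$ from $t_1,\dots,t_{i-1}$. The sequence is \emph{valid} if the shapes, translated to their anchors, partition $\Lambda$. The translated patterns then form an image $\dec(\bm t)$. The encoder $\enc$ is any map from images to valid sequences with $\dec(\enc(x))=x$.

The tokenizer is \emph{concatenative} if each token $t$ also carries a displacement $v(t)\in\Z^D$, and $a_{i+1}=a_i+v(t_i)$.
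\end{definition}

Text tokenizers are concatenative, with displacement equal to length. So are patch tokenizers, once a patch has variants for the ends of rows. In general a concatenative encoder may choose both the shapes and the order in which they are visited. Only patterns count toward the dictionary size, and any number of displacements is allowed. This convention makes the lower bounds stronger. Our unigram constructions use only $\mathrm{polylog}(d)$ displacements, so counting them would not change the unigram results. The \emph{raster rule}, which anchors each token at the first uncovered site \citep{elsner2024}, is not concatenative and is treated in Section~\ref{sec:placement}.

A likelihood model with \emph{$b$ bits of state} has at most $2^b$ states, an initial state $z_0$, and a kernel $Q(t,z'\mid z)$ for emitting the token $t$ and moving from $z$ to $z'$. It assigns
\[
Q(t_1,\dots,t_j)=\sum_{z_1,\dots,z_j}\prod_{i=1}^jQ(t_i,z_i\mid z_{i-1}).
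\]
The case $b=0$ is the unigram model. The class also contains finite-precision recurrent networks, and all models that read a window of $k$ tokens from a set of $d'$ tokens, with $b=\lceil k\log_2(d'+1)\rceil$. Valid sequences form a prefix-free set, so no separate model of the length is needed.

For an image $X\sim P$, the \emph{excess loss} and the \emph{marginal excess loss} are
\[
K=-\E\log Q(\enc(X))-H(P),\qquad
\overline K=-\E\log\sum_{\bm t:\,\dec(\bm t)=X}Q(\bm t)-H(P).
\]
The first corresponds to the objective of \citet{rajaraman2024}, and the second to that of the Unigram tokenizer \citep{kudo2018}. We have $0\le\overline K\le K$. The quantity we study is
\[
R_n(d,b)=\inf\ K/m,
\]
where the infimum is over concatenative tokenizers with $|\Dict|\le d$ and models with $b$ bits of state. Both may depend on $P$ and $n$, so lower bounds on $R_n$ apply to every training algorithm.

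\subsection{Data generating process}

A source specifies a law $P$ on $\A^\Lambda$ for each $n$. The following is the analogue for fields of a Markov chain with positive transition probabilities.

\begin{assumption}[Positive Markov random field]\label{ass:mrf}
There are $\delta>0$, a finite set $V\subset\Z^D\setminus\{0\}$ and a kernel $\gamma$ such that, for every $n$, the law $P$ has full support and:
\begin{enumerate}
\item $P(x_j\mid x_{\Lambda\setminus\{j\}})\ge\delta$ for every image $x$ and site $j$;
\item $P(x_j\mid x_{\Lambda\setminus\{j\}})=\gamma\big(x_j\mid(x_{j+v})_{v\in V}\big)$ whenever $j+V\subseteq\Lambda$.
\end{enumerate}
The set $V$ is minimal, in the sense that $\gamma$ depends on each coordinate $v\in V$. The \emph{rank} $r$ of the source is the dimension of the linear span of $V$.
\end{assumption}

\begin{example}\label{ex:ising}
The Ising model has $\A=\{\pm1\}$ and $P(x)\propto\exp(\beta\sum_e\sigma_e)$. Here $e=\{i,j\}$ ranges over the nearest-neighbor edges of $\Lambda$, and $\sigma_e=x_ix_j$. Its rank is $D$ for every $\beta\ne0$.
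\end{example}

\begin{example}\label{ex:switch}
Fix $p,q\in(0,1)$ with $p+q\neq1$, and consider the channel that turns $0$ into $1$ with probability $p$ and $1$ into $0$ with probability $q$. In the order-$k$ switching process, $X_j$ is the output of this channel on input $X_{j-k}$. It has rank $1$. In the planar version of \citet{zhang2025}, the input for $X_{i,j}$ is one of its two parents $X_{i-k,j}$ and $X_{i,j-k}$, chosen by a fair coin. We let sites without two parents be uniform. The law is a product of positive factors, one for each site. A site and one of its parents occur together in exactly one factor, which is not of product form in those two variables. Hence this source has rank $2$.
\end{example}

\section{Tokenizing Markov random fields}

We start with a toy tokenizer, in the case $r=D$. Cut the image into cubes of side $s$, and let every pattern on a cube be a token, so that $\log d=\Theta(s^r)$. A unigram model can reproduce the interactions inside each cube, and it loses a bounded amount at each of the $O(s^{r-1})$ sites near the boundary. The excess loss per site is $O(1/s)=O((\log d)^{-1/r})$. The same cubes can also be spelled out one letter at a time by a model that remembers the last $O(s^{r-1})$ letters. This gives $O(b^{-1/(r-1)})$ with the smallest possible dictionary.

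Neither scheme looks at the image before cutting it. Our main result is that the better of the two is optimal up to a constant factor.

\begin{theorem}[Area law]\label{thm:main}
Let the source satisfy Assumption~\ref{ass:mrf} with rank $r\ge2$. There are constants $c,C>0$ such that, for all integers $d\ge|\A|$ and $b\ge0$, and all $n\ge n_0(d,b)$,
\[
\frac{c}{(\log d+b^{r/(r-1)})^{1/r}}\ \le\ R_n(d,b)\ \le\ \frac{C}{(\log d+b^{r/(r-1)})^{1/r}}.
\]
The lower bound also holds with $\overline K$ in place of $K$.
\end{theorem}

To reach excess loss $\varepsilon$, it is thus necessary and sufficient to have either $\exp(\Theta(\varepsilon^{-r}))$ patterns or $\Theta(\varepsilon^{-(r-1)})$ bits of state. Using both resources together gains only a constant factor. In particular, the $O(1/\log d)$ guarantee for text fails for every source of rank at least two.

\paragraph{Key insight.} An encoder can steer a boundary through places where the two sides happen to look independent. To do so, it must let the boundary carry information about the image. But the boundary is part of the shape of both adjacent tokens, and a model with little state cannot tell the second token what the first one looked like. It therefore pays for the boundary twice. One payment is useful, since it describes the image, and the other is wasted. The encoder must accept either a predictable boundary, which cuts through dependence, or an unpredictable one, which is encoded redundantly.

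\subsection{The cost of an adaptive cut}

We now turn this tradeoff into an inequality. For $u\subseteq\Lambda$, let
\[
J(u)=-2\log\max_{Q_1,Q_2}\sum_x\sqrt{P(x)\,Q_1(x_u)\,Q_2(x_{u^c})},
\]
where $Q_1$ and $Q_2$ range over laws on $\A^u$ and $\A^{u^c}$. This is the R\'enyi mutual information of order $1/2$ between $X_u$ and $X_{u^c}$.

A \emph{grouping} is a rule that cuts every valid sequence into nonempty runs of consecutive tokens, called \emph{phrases}. The anchor of a phrase is the anchor of its first token. A grouping is \emph{admissible} if the tokenizer is concatenative, or if every phrase is a single token. In both cases a phrase and its anchor determine the sites that it covers and their letters. Write
\[
\eta(\rho,b)=\rho\,\big(b+2\log(e/\rho)\big).
\]

\begin{theorem}[Bound for adaptive cuts]\label{thm:cut}
Consider any law $P$ on $\A^\Lambda$, any tokenizer, and any model with $b$ bits of state. Suppose that an admissible grouping cuts $\enc(X)$ into at most $\rho m$ phrases on average, where $\rho\le1$. Fix a set of \emph{red} sites, and let $U$ be the region covered by the phrases with red anchors. Then
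\[
K+2m\,\eta(\rho,b)\ \ge\ \max\big\{\E J(U),\ H(U)\big\}.
\]
The same holds for $\overline K$, with $\enc(X)$ replaced by a valid sequence drawn from the posterior of the model given $X$.
\end{theorem}

\paragraph{Interpretation.} The region $U$ depends on the image, but the function $J$ is computed from the unconditioned source. The theorem therefore reduces adaptive cuts to fixed ones. The price is that Shannon mutual information is replaced by the smaller quantity $J$.

For a Markov random field, $J(u)$ is at least a constant times the number of interactions that $u$ cuts. A region of about $L$ sites cuts $\Omega(L^{1-1/r})$ interactions, while the error term is $O(b+\log L)$ per phrase. Finally, $d$ patterns cannot cover much of a random image with tokens far larger than $\log d$. Taking $L$ of order $\log d+b^{r/(r-1)}$ gives the lower bound in Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:lower}, and the upper bound is in Appendix~\ref{app:upper}.

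\subsection{Arbitrary placement rules}\label{sec:placement}

Concatenation is used only to group short tokens into phrases. A tokenizer that already produces short sequences does not need this step.

\begin{theorem}\label{thm:placement}
Let the source satisfy Assumption~\ref{ass:mrf} with rank $r\ge2$. Consider a tokenizer with any placement rule, with $|\Dict|\le d$ and $\E|\enc(X)|\le\rho m$, where $d\geq2$ and $\rho\le1$. Every model with $b$ bits of state satisfies
\[
K/m\ \ge\ c\,(\log d)^{-1/r}-2\eta(\rho,b)-O(1/n),
\]
where $c>0$ depends only on the source.
\end{theorem}

For a unigram model and large $d$ and $n$, the right side is $\Omega((\log d)^{-1/r})$ as soon as $1/\rho\ge C(\log d)^{1/r}\log\log d$. The toy tokenizer has $1/\rho=\Theta(\log d)$. So the bound covers every raster-placed variant of BPE whose sequences are within a constant factor of the length of patch sequences.

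\subsection{The value of learning the boundaries}

Theorem~\ref{thm:main} leaves a constant factor for adaptivity to win. To measure it, say that a tokenizer has a \emph{fixed layout} if the sequence of regions covered by the tokens of $\enc(x)$ is the same for all $x$. Let $R_n^{\mathrm{fix}}(d)$ be defined like $R_n(d,0)$, with the infimum restricted to fixed layouts.

\begin{theorem}[Sharp constants]\label{thm:ising}
Consider the Ising model of Example~\ref{ex:ising} in dimension $D\ge2$. For every $\varepsilon>0$ there is $\beta_0>0$ such that, for $0<\beta<\beta_0$, $d\ge d_0(\beta,\varepsilon)$ and $n\ge n_0(d,\beta,\varepsilon)$,
\[
R_n(d,0)=(1\pm\varepsilon)\frac{D\beta^2}{4(\log_2d)^{1/D}},\qquad
R_n^{\mathrm{fix}}(d)=(1\pm\varepsilon)\frac{D\beta^2}{2(\log_2d)^{1/D}}.
\]
Here $1\pm\varepsilon$ denotes a factor in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}

The optimal tokens resemble jigsaw pieces. Divide each face of a cube into small plaquettes, and let the encoder push each plaquette to one of $M$ heights. If a plaquette cuts $\lambda/\beta^2$ edges, the costs of the $M$ cuts are nearly independent Gaussians with mean $\lambda/2$ and variance $\lambda$. The chosen height is paid for twice, so the total cost is about
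\[
\lambda/2-\sqrt{2\lambda\log M}+2\log M.
\]
At $\log M=\lambda/8$ this equals $\lambda/4$, which is half the cost of a flat cut. The lower bound shows that no other family of shapes does better. Both parts are proved in Appendix~\ref{app:ising}.

\section{Additional theoretical results}

\subsection{A lower bound for text}

Theorem~\ref{thm:cut} also applies to the running example of \citet{rajaraman2024}.

\begin{corollary}\label{cor:text}
Consider the stationary order-$k$ switching process of Example~\ref{ex:switch}. There are $c,C>0$, depending only on $p$ and $q$, with the following property. Let $d\ge3$ and $C(1+b+\log\log d)\le k\le\log d$. Then, for all large $n$, every tokenizer that parses text into substrings from a dictionary of size $d$, and every model with $b$ bits of state, satisfy $\overline K/m\ge ck/\log d$.
\end{corollary}

Chunks of length $s$, modeled by their stationary law, have excess loss at most $(k\log2)/s$ per letter as $n\to\infty$. In this range of $k$, the toy tokenizer is therefore optimal up to a factor depending only on $p$ and $q$.

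\subsection{The role of the decoder}

Two examples show why the theorems restrict the decoder.

First, it matters that a token stands for a fixed pattern. Split the sites into blocks of $\lfloor\log_{|\A|}d\rfloor$ sites. Encode each block by its rank $i\le d$ among the possible contents, ordered by their conditional probability given the earlier blocks. The content of rank $i$ has conditional probability at most $1/i$. The unigram law proportional to $1/i$ therefore loses at most $\log(1+\log d)$ per block, as in \citet{wyner1972}. This gives excess loss $O(\log\log d/\log d)$ per site for every source, but the decoder now contains the full model of the data.

Second, the term $\eta(\rho,b)$ cannot be deleted from Theorem~\ref{thm:placement}. Take the planar switching process with $k=1$, and use single letters as tokens. Let the placement rule visit the antidiagonals in order, and sort each one by the values of the two parents, in the spirit of \citet{burrows1994}. There are five classes of sites, counting those without two parents. Use a model whose state is the current class, which moves to each other class with probability $1/(4n)$ and then emits a letter with the law of its class. Only $O(n)$ changes of class are needed, so $K=O(n\log n)=o(m)$.

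\section{Open Questions}

Our results concern what a tokenizer and a model can represent. They do not describe the training of a transformer, and they do not cover lossy tokenizers. The sharp constants are proved only in the limit $\beta\to0$. At fixed $\beta$ it would be interesting to know whether $(\log d)^{1/D}R_n(d,0)$ converges as $n$ and then $d$ grow, and whether multidimensional BPE obtains any part of the factor of two.

One case of the unigram problem remains open. Under the raster rule, many short tokens can fill the gaps between long ones without paying for their positions, and Theorem~\ref{thm:placement} then gives no bound. We expect that this does not help.

\begin{conjecture}
Under Assumption~\ref{ass:mrf} with $r\ge2$, every unigram model over a raster-placed tokenizer with $|\Dict|\le d$ has $K/m=\Omega((\log d)^{-1/r})$ for large $n$, whatever the length of the encoding.
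\end{conjecture}

\begin{thebibliography}{99}\small

\bibitem[Burrows and Wheeler(1994)]{burrows1994}
M.~Burrows and D.~J. Wheeler. A block-sorting lossless data compression algorithm. Research Report 124, DEC Systems Research Center, 1994.

\bibitem[Chen et~al.(2025)]{chen2025}
Z.~Chen, O.~Mayn\'e i Comas, Z.~Jin, D.~Luo, and M.~Solja\v{c}i\'c. L$^2$M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725, 2025.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Derrida(1981)]{derrida1981}
B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24(5), 1981.

\bibitem[Edelman et~al.(2024)]{edelman2024}
B.~L. Edelman, E.~Edelman, S.~Goel, E.~Malach, and N.~Tsilivis. The evolution of statistical induction heads: In-context learning Markov chains. arXiv:2402.11004, 2024.

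\bibitem[Elsner et~al.(2024)]{elsner2024}
T.~Elsner, P.~Usinger, J.~Nehring-Wirxel, G.~Kobsik, V.~Czech, Y.~He, I.~Lim, and L.~Kobbelt. Multidimensional byte pair encoding: Shortened sequences for improved visual data generation. arXiv:2411.10281, 2024.

\bibitem[Fesharaki et~al.(2026)]{fesharaki2026}
A.~J. Fesharaki, M.~Rami, and A.~Tchamkerten. Effective context in transformers: An analysis of fragmentation and tokenization. arXiv:2605.13485, 2026.

\bibitem[Kudo(2018)]{kudo2018}
T.~Kudo. Subword regularization: Improving neural network translation models with multiple subword candidates. In \emph{ACL}, 2018.

\bibitem[Lapidoth and Pfister(2019)]{lapidoth2019}
A.~Lapidoth and C.~Pfister. Two measures of dependence. \emph{Entropy}, 21(8):778, 2019.

\bibitem[Lempel and Ziv(1986)]{lempel1986}
A.~Lempel and J.~Ziv. Compression of two-dimensional data. \emph{IEEE Transactions on Information Theory}, 32(1):2--8, 1986.

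\bibitem[Loomis and Whitney(1949)]{loomis1949}
L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bulletin of the AMS}, 55:961--962, 1949.

\bibitem[Makkuva et~al.(2024)]{makkuva2024}
A.~V. Makkuva, M.~Bondaschi, A.~Girish, A.~Nagle, M.~Jaggi, H.~Kim, and M.~Gastpar. Attention with Markov: A framework for principled analysis of transformers via Markov chains. arXiv:2402.04161, 2024.

\bibitem[Rajaraman et~al.(2024)]{rajaraman2024}
N.~Rajaraman, J.~Jiao, and K.~Ramchandran. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.

\bibitem[Reyes and Neuhoff(2016)]{reyes2016}
M.~G. Reyes and D.~L. Neuhoff. Cutset width and spacing for reduced cutset coding of Markov random fields. arXiv:1602.04835, 2016.

\bibitem[Reyes and Neuhoff(2017)]{reyes2017}
M.~G. Reyes and D.~L. Neuhoff. Row-centric lossless compression of Markov images. arXiv:1702.08055, 2017.

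\bibitem[Tomamichel and Hayashi(2018)]{tomamichel2018}
M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Transactions on Information Theory}, 64(2), 2018.

\bibitem[Wolf et~al.(2008)]{wolf2008}
M.~M. Wolf, F.~Verstraete, M.~B. Hastings, and J.~I. Cirac. Area laws in quantum systems: Mutual information and correlations. \emph{Physical Review Letters}, 100:070502, 2008.

\bibitem[Wyner(1972)]{wyner1972}
A.~D. Wyner. An upper bound on the entropy series. \emph{Information and Control}, 20(2), 1972.

\bibitem[Xin et~al.(2022)]{xin2022}
G.~Xin, P.~Fan, and K.~B. Letaief. Why shape coding? Asymptotic analysis of the entropy rate for digital images. arXiv:2204.04857, 2022.

\bibitem[Zhang et~al.(2025)]{zhang2025}
W.~Zhang, Z.~Xie, Y.~Feng, Y.~Li, X.~Xing, S.~Zheng, and Z.~Lu. From pixels to tokens: Byte-pair encoding on quantized visual modalities. In \emph{ICLR}, 2025. arXiv:2410.02155.

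\end{thebibliography}

\appendix

\section{Analysis of adaptive cuts: Proofs of the lower bounds}\label{app:lower}

Throughout, $N$ is the number of phrases, and $U_1,\dots,U_N$ are the regions that they cover. We may assume that the loss is finite.

\subsection{Proof of Theorem~\ref{thm:cut}}

A \emph{run} $\omega=(t_1,z_1,\dots,t_j,z_j)$ is a valid sequence together with a path of states. Its weight is $Q(\omega)=\prod_iQ(t_i,z_i\mid z_{i-1})$. Draw $X\sim P$. Then draw $\omega$, with probability proportional to its weight, from the runs whose token sequence is $\enc(X)$. The probability of a run is $P(x)Q(\omega)/Q(\enc(x))$, where $x$ is its image, so
\begin{equation}\label{eq:run}
K=\E\log(1/Q(\omega))-H(\omega).
\end{equation}
For the marginal loss, draw $\omega$ from all runs that decode to $X$. Then \eqref{eq:run} holds for $\overline K$, and the rest of the proof is the same.

\paragraph{Side information.} Number the phrases in the lexicographic order of their anchors. The anchors are distinct, since each is covered by its own token. Let $W$ list, for each phrase, its anchor, its size $|U_i|$, and the state $\zeta_i$ of the model just before it.

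A random subset of an $m$-element set with expected size at most $\rho m$ has entropy at most $m\rho\log(e/\rho)$. This follows from subadditivity, concavity of the binary entropy, and monotonicity of $\rho\log(e/\rho)$ on $(0,1]$. The anchors form such a subset, and so do the partial sums of the sizes. Each state has entropy at most $b$. Hence
\begin{equation}\label{eq:side}
H(W)\le m\,\eta(\rho,b).
\end{equation}

\paragraph{Phrases are coded separately.} Let $F_i$ be the part of $\omega$ that belongs to phrase $i$, and let $F=(F_1,\dots,F_N)$. The pair $(W,F)$ determines $\omega$, because the placement rule computes the anchor of the next phrase from the phrases already placed. Thus $H(\omega)=H(W)+H(F\mid W)$.

The weight factors as $Q(\omega)=\prod_iQ(F_i\mid\zeta_i)$. Strings of tokens with a given total size form a prefix-free set. So, given $W=w$, the weights of the possible values of $F_i$ sum to at most $1$. Gibbs' inequality gives $\E[\log(1/Q(F_i\mid\zeta_i))\mid W=w]\ge H(F_i\mid W=w)$. The value of $W$ determines which phrases have red anchors. Call their list $F_{\mathrm{red}}$, and call the list of the others $F_{\mathrm{blue}}$. By \eqref{eq:run} and subadditivity,
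\[
K+H(W)\ge H(F_{\mathrm{red}}\mid W)+H(F_{\mathrm{blue}}\mid W)-H(F\mid W)=I(F_{\mathrm{red}};F_{\mathrm{blue}}\mid W).
\]

\paragraph{Both sides determine the cut.} By admissibility, $(W,F_{\mathrm{red}})$ determines $(U,X_U)$, and $(W,F_{\mathrm{blue}})$ determines $(U,X_{U^c})$. By data processing, the mutual information above is at least $H(U\mid W)+I(X_U;X_{U^c}\mid U,W)$. Adding $H(W)$ gives
\begin{equation}\label{eq:twice}
K+2H(W)\ge H(U,W)+I(X_U;X_{U^c}\mid U,W).
\end{equation}
The right side is at least $H(U)$.

For the other bound, let $\mu$ be the conditional law of $X$ given $(U,W)$. Let $\nu$ be the product of its marginals on $U$ and $U^c$. Then $H(U,W)\ge I(X;U,W)=\E\,\KL(\mu\|P)$, and the last term of \eqref{eq:twice} equals $\E\,\KL(\mu\|\nu)$. By Jensen's inequality,
\[
\KL(\mu\|P)+\KL(\mu\|\nu)=-2\sum_x\mu(x)\log\frac{\sqrt{P(x)\nu(x)}}{\mu(x)}\ge-2\log\sum_x\sqrt{P(x)\nu(x)}\ge J(U).
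\]
Together with \eqref{eq:side}, this proves the theorem.\qed

\subsection{Every separated interaction has a cost}

We use two standard consequences of Assumption~\ref{ass:mrf}. First, the conditional probability of a letter at a site, given any set of other sites, lies in $[\delta,1-\delta]$. Second, if $S\cup(S+V)\subseteq\Lambda$, the conditional law of $X_S$ given all other sites is determined by $\gamma$ and the letters on $(S+V)\setminus S$. Indeed, ratios of its probabilities can be computed by changing one site at a time.

\begin{lemma}\label{lem:J}
Let $v\in V$ and $B=\{0,v\}\cup(\{0,v\}+V)$. Let $k_v(u)$ be the number of sites $j$ with $j+B\subseteq\Lambda$ such that exactly one of $j$ and $j+v$ lies in $u$. There is $c_v>0$, independent of $n$ and $u$, such that $J(u)\ge c_vk_v(u)$.
\end{lemma}

\begin{proof}
Call the letters on $j+(B\setminus\{0,v\})$ the \emph{context} of $j$. The conditional law of $(X_j,X_{j+v})$ given the other sites is a matrix determined by the context. Its entrywise square root has Frobenius norm $1$, and so has operator norm at most $1$. Since $\gamma$ depends on coordinate $v$, there is a context for which this law is not a product. Fix one such context and call it \emph{good}. Its square-root matrix has rank at least two, so its operator norm $\xi$ is less than $1$.

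Each translate of $B$ meets at most $|B|^2$ translates. Among the sites counted by $k_v(u)$, we can therefore choose $k\ge k_v(u)/|B|^2$ whose translates $j+B$ are disjoint. Let $Y$ be the image with the $k$ chosen pairs removed, and let $G(Y)$ be the number of chosen sites with good context. The law of each pair given everything else depends only on $Y$, so the pairs are independent given $Y$.

Let $\nu=Q_1\otimes Q_2$ be any product law across $u$. Given $Y=y$, it is still a product law across $u$. View $\sqrt{P(\cdot\mid y)}$ as a matrix whose rows are indexed by the letters at the $k$ endpoints in $u$, and whose columns are indexed by the letters at the other $k$ endpoints. It is a tensor product of square-root matrices and their transposes, so its operator norm is at most $\xi^{G(y)}$. In the same indexing, $\sqrt{\nu(\cdot\mid y)}$ is the outer product of two unit vectors. By Cauchy--Schwarz,
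\[
\sum_x\sqrt{P(x)\nu(x)}\le\sum_y\sqrt{P(y)\nu(y)}\,\xi^{G(y)}\le\big(\E_P\,\xi^{2G(Y)}\big)^{1/2}.
\]
The contexts occupy disjoint sets. Each is good with conditional probability at least $\delta^{|B|}$ given the previous ones. Hence $\E_P\,\xi^{2G}\le(1-\delta^{|B|}(1-\xi^2))^k$, and the lemma holds with $c_v=\delta^{|B|}(1-\xi^2)/|B|^2$.
\end{proof}

\subsection{The geometry of phrases}

\begin{lemma}\label{lem:iso}
Let $r\geq2$, and let $v_1,\dots,v_r\in\Z^D$ be linearly independent. For any partition $U_1,\dots,U_N$ of $\Lambda$, the number of pairs $(j,h)$ such that $j$ and $j+v_h$ lie in different parts is at least $r\sum_i|U_i|^{1-1/r}-O(n^{D-1})$.
\end{lemma}

\begin{proof}
The Loomis--Whitney inequality states that a finite set $S\subset\Z^r$ satisfies $|S|^{r-1}\le\prod_hn_h$, where $n_h$ is the number of lines in coordinate direction $h$ that meet $S$. Each such line has a last point in $S$. By the AM--GM inequality, at least $r|S|^{1-1/r}$ pairs $(j,h)$ satisfy $j\in S$ and $j+e_h\notin S$.

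Apply this to the intersection of $U_i$ with each coset of the lattice generated by $v_1,\dots,v_r$. Since $s\mapsto s^{1-1/r}$ is subadditive, at least $r|U_i|^{1-1/r}$ pairs satisfy $j\in U_i$ and $j+v_h\notin U_i$. Sum over $i$, and discard the $O(n^{D-1})$ pairs with $j+v_h\notin\Lambda$.
\end{proof}

\begin{lemma}\label{lem:group}
Suppose that $|\Dict|\le d$ and that all single-site conditional probabilities of $P$ are at most $\alpha<1$.
\begin{enumerate}
\item In any random valid sequence whose image has law $P$, the tokens of size greater than $L$ cover at most $md\sup_{s>L}s\alpha^s$ sites on average.
\item For $3\le\ell\le L\le m$, there is a grouping with $N\le3m/\ell$ in which every token of size at most $L$ lies in a phrase of size at most $L+\ell$. This grouping depends only on the sizes of the tokens.
\end{enumerate}
\end{lemma}

\begin{proof}
A given pattern of size $s$ appears at a given anchor with probability at most $\alpha^s$. Summing over patterns and anchors proves the first claim. For the second, close a phrase as soon as its size reaches $\ell$, and also just before each token of size greater than $L$. This creates at most $m/\ell+m/L+1$ phrases, with the stated sizes.
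\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} (lower bound), Theorem~\ref{thm:placement} and Corollary~\ref{cor:text}}

Choose linearly independent $v_1,\dots,v_r\in V$. Apply Theorem~\ref{thm:cut}, and average over a uniformly random set of red sites. Distinct phrases have distinct anchors, so $U$ separates two sites in different phrases with probability $1/2$. Lemma~\ref{lem:J} gives $J(U)\ge r^{-1}\sum_hc_{v_h}k_{v_h}(U)$. By Lemma~\ref{lem:iso}, every admissible grouping with $\E N\le\rho m$ satisfies
\begin{equation}\label{eq:master}
\frac Km\ge\frac{c_1}{m}\,\E\sum_{i=1}^N|U_i|^{1-1/r}-2\eta(\rho,b)-O(1/n),
\end{equation}
where $c_1=\frac12\min_hc_{v_h}$. The same holds for $\overline K$, with the phrases drawn from the posterior.

By Lemma~\ref{lem:group} with $\alpha=1-\delta$, there is a constant $C_0\geq5$ such that, for all $d\ge2$ and $L\ge C_0\log d$, the tokens of size at most $L$ cover at least $m/2$ sites on average.

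\paragraph{Theorem~\ref{thm:placement}.} Let each token be a phrase, and take $L=C_0\log d$. The expected sum in \eqref{eq:master} is at least $L^{-1/r}m/2$.\qed

\paragraph{Theorem~\ref{thm:main}.} Use the grouping of Lemma~\ref{lem:group} with $\ell=L=C_1(\log d+b^{r/(r-1)})$, where $C_1\ge C_0$. Then \eqref{eq:master} gives
\[
\frac Km\ge\frac{\overline K}m\ge\frac{c_1}{2}(2L)^{-1/r}-\frac6L\,(b+2\log L)-O(1/n).
\]
We have $b\le(L/C_1)^{1-1/r}$ and $L\ge C_1\log2$. Since $r\ge2$, a large enough constant $C_1$ makes the second term at most half of the first. The last term is negligible for large $n$.\qed

\paragraph{Corollary~\ref{cor:text}.} Here $V=\{\pm k\}$. In Lemma~\ref{lem:J} we have $|B|=4$, and $\delta$ and $\xi$ depend only on $p$ and $q$. Use the grouping with $\ell=L=C_0\log d\ge k$. Each region $U_i$ is an interval, so it contains $\min\{k,|U_i|\}$ sites $j$ with $j+k\notin U_i$. This number is at least $k|U_i|/(2L)$ when $|U_i|\le2L$. Averaging Theorem~\ref{thm:cut} as above gives
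\[
\overline K/m\ge\big(c'k-6b-12\log L\big)/L-O(k/n),
\]
with $c'>0$ depending only on $p$ and $q$. The claim follows when $C$ is large enough.\qed

\section{Analysis of the toy tokenizer: The upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Let $g_1,\dots,g_r$ be a basis of the lattice generated by $V$. For an integer $s\ge1$, let
\[
B=\Big\{\sum\nolimits_hc_hg_h:\ c_h\in\{0,\dots,s-1\}\Big\},\qquad B^\circ=\{j\in B:j+V\subseteq B\}.
\]
The \emph{rim} $B\setminus B^\circ$ has $O(s^{r-1})$ sites. Partition each coset of the lattice into translates of $B$, and call the translates contained in $\Lambda$ \emph{blocks}. There are $O_s(n^{D-1})$ leftover sites.

Fix a letter $a_0$. Let $P^\circ$ be the conditional law of the interior of a block, given that its rim is filled with $a_0$. It is determined by $\gamma$, so it is the same for all blocks. Let $T$ consist of all rim and leftover sites. The interiors are independent given $X_T$. Changing the sites of $T$ to $a_0$ one at a time therefore shows that
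\[
P(x)\le\delta^{-|T|}\prod_{\text{blocks }a+B}P^\circ(x_{a+B^\circ}).
\]
Suppose that we code the interiors by $P^\circ$ and the sites of $T$ uniformly. Then the excess loss is at most $|T|\log(|\A|/\delta)=O(m/s)+O_s(n^{D-1})$.

It remains to order the pieces. Every site is within distance $O(s)$ of the anchor of its own piece. For large $n$, we can divide $\Lambda$ into a grid of boxes with sides $\Theta(s)$, each containing an anchor. Visit these boxes along a path of adjacent boxes. Consecutive anchors then differ by one of $O(s^D)$ vectors.

\paragraph{Using the dictionary.} The unigram model tosses a fair coin to choose between a block and a single site. It draws the pattern as above, and draws the displacement uniformly from the $O(s^D)$ vectors. The coin and the displacement cost $O(\log(2s))$ for each of at most $m/s^r+O_s(n^{D-1})$ tokens. Since $r\ge2$, we get $K/m=O(1/s)$ for large $n$. There are at most $2|\A|^{s^r}$ patterns.

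\paragraph{Using the state.} List the sites of $B$ in the lexicographic order of $(c_1,\dots,c_r)$. Interacting sites are $O(s^{r-1})$ positions apart. By the Markov property, the law of the next letter of a block depends only on its position and on the previous $O(s^{r-1})$ letters. A model with $O(s^{r-1})$ bits of state can therefore emit the block one letter at a time. The displacements inside a block are determined by the position, and the last one leads to the next anchor. The loss is no larger than before, and there are only $|\A|$ patterns.

Take the largest $s$ for which one of the two constructions fits the budget $(d,b)$. The value $s=1$ always fits, since it needs $|\A|$ patterns and one state. Thus $s=\Omega(\max\{(\log d)^{1/r},b^{1/(r-1)}\})$, which proves the upper bound.\qed

\section{Analysis of the Ising model: Proof of Theorem~\ref{thm:ising}}\label{app:ising}

In this appendix, $\beta$ is small and implicit constants depend only on $D$, unless indicated otherwise.

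\subsection{Weak coupling estimates}

\begin{lemma}\label{lem:pert}
On a finite graph of degree at most $\Delta$, let $Z(\kappa,h)=\sum_x\exp(\sum_e\kappa_e\sigma_e+\sum_ih_ix_i)$. If all coordinates of $(\kappa,h)$ are at most $\tau\le1$ in absolute value, the corresponding law satisfies
\[
\E\sigma_e=\kappa_e+O_\Delta(\tau^2),\qquad\E X_i=h_i+O_\Delta(\tau^2).
\]
If $(\kappa',h')$ obeys the same bound and differs from $(\kappa,h)$ in $k$ coordinates, then
\[
\log\frac{Z(\kappa',h')}{Z(\kappa,h)}=\frac12\big(\|\kappa'\|_2^2+\|h'\|_2^2-\|\kappa\|_2^2-\|h\|_2^2\big)+O_\Delta(k\tau^3).
\]
\end{lemma}

\begin{proof}
Given the other spins, the endpoints of $e$ see fields $f,f'=O_\Delta(\tau)$. The conditional mean of $\sigma_e$ is
\[
\frac{\tanh\kappa_e+\tanh f\tanh f'}{1+\tanh\kappa_e\tanh f\tanh f'}=\kappa_e+O_\Delta(\tau^2).
\]
Next, $\E X_i=\E\tanh(h_i+\sum_j\kappa_{ij}X_j)$. This shows first that all the means are $O_\Delta(\tau)$, and then that $\E X_i=h_i+\sum_j\kappa_{ij}\E X_j+O_\Delta(\tau^3)=h_i+O_\Delta(\tau^2)$. These expectations are the partial derivatives of $\log Z$. Integrating along the segment from $(\kappa,h)$ to $(\kappa',h')$ gives the last claim.
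\end{proof}

For $u\subseteq\Lambda$, let $P_u$ be the Ising law on the subgraph induced by $u$. Let $\partial u$ be the set of edges between $u$ and $u^c$, and let $S_u=\sum_{e\in\partial u}\sigma_e$. For a partition $U_1,\dots,U_N$, let $\Cut$ be the set of edges between different parts, so that $\sum_i|\partial U_i|=2|\Cut|$. Applying Lemma~\ref{lem:pert} to the deletion of these edges gives, for every image $x$,
\begin{equation}\label{eq:split}
\log\frac{P(x)}{\prod_iP_{U_i}(x_{U_i})}=\beta\sum_{e\in\Cut}\sigma_e-\frac{\beta^2}2|\Cut|+O(\beta^3|\Cut|).
\end{equation}

Next, fix $w\in\{\pm1\}^u$ and $\theta\in[0,1]$. Under the weight $P(x)e^{-\theta\beta S_u(x)}$, the condition $x_u=w$ creates the field $h_i=(1-\theta)\beta\sum_{j\in u,\,j\sim i}w_j$ at each $i\in u^c$. We have $\|h\|_2^2=(1-\theta)^2\beta^2(|\partial u|+\psi_u(w))$, where
\[
\psi_u(w)=\sum_{j\sim i\sim j'}w_jw_{j'}\,\mathbf 1[j,j'\in u,\ i\notin u].
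\]
Here and below, such sums run over ordered paths in $\Lambda$ with $j\ne j'$. Apply Lemma~\ref{lem:pert} once to delete $\partial u$, and once to add the field. This gives
\begin{equation}\label{eq:tilt}
\log\sum_{x:\,x_u=w}P(x)e^{-\theta\beta S_u(x)}
=\log P_u(w)-\frac{\beta^2}2|\partial u|+\frac{(1-\theta)^2\beta^2}{2}\big(|\partial u|+\psi_u(w)\big)+O(\beta^3|\partial u|).
\end{equation}

\subsection{Lower bounds}

Single-site conditional probabilities are at most $\alpha=e^{2D\beta}/2$. Use the grouping of Lemma~\ref{lem:group} with
\[
L=(1+4D\beta)\log_2d,\qquad\ell=L^{3/4},
\]
and put $\eta=\eta(3/\ell,0)$. For small $\beta$ we have $\alpha^{1+4D\beta}<1/2$. The tokens of size greater than $L$ therefore cover an expected fraction $o(1)$ of the sites, as $d\to\infty$ with $\beta$ fixed. By Lemma~\ref{lem:iso}, and since $D\ge2$,
\begin{equation}\label{eq:cutsize}
\E|\Cut|/m\ge(1-o(1))DL^{-1/D}-O(1/n),\qquad\eta=o(L^{-1/D}).
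\end{equation}

\paragraph{Charging each phrase for its boundary.} For a site $a$ and a token string $f$, let $E_{a,f}$ be the event that $\enc(X)$ has the phrase $f$ at anchor $a$. Put $\pi(a,f)=P(E_{a,f})$, and write $|f|$ for the number of sites that $f$ covers. Let $\rho=\E N/m\le3/\ell$. Then $\sum\pi(a,f)=\rho m$ and $\sum\pi(a,f)|f|=m$.

The strings of any given size have total weight at most $1$. So the measure $(a,f)\mapsto\rho\,Q(f)/(|f|(|f|+1))$ has total mass at most $\rho m$. The log-sum inequality, followed by Jensen's inequality, gives
\begin{equation}\label{eq:logsum}
\sum_{a,f}\pi\log\frac1{Q(f)}\ge\sum_{a,f}\pi\log\frac1\pi-\sum_{a,f}\pi\log\frac{|f|(|f|+1)}\rho\ge\sum_{a,f}\pi\log\frac1\pi-O(m\eta).
\end{equation}
The left side equals $K+H(P)$.

Suppose that $\pi(a,f)>0$. The pair $(a,f)$ determines a region $u$ and letters $w$ with $E_{a,f}\subseteq\{X_u=w\}$. By Jensen's inequality,
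\[
\log\pi(a,f)-\theta\beta\,\E[S_u\mid E_{a,f}]\le\log\sum_{x\in E_{a,f}}P(x)e^{-\theta\beta S_u(x)}\le\log\sum_{x:\,x_u=w}P(x)e^{-\theta\beta S_u(x)}.
\]
Insert this bound and \eqref{eq:tilt} into \eqref{eq:logsum}, and subtract $H(P)$ using \eqref{eq:split}. With $\Psi=\sum_i\psi_{U_i}(X_{U_i})$, the result is
\begin{equation}\label{eq:theta}
K+O(m\eta)\ge(1-2\theta)\beta\,\E\sum_{e\in\Cut}\sigma_e+\Big(\frac12-(1-\theta)^2-O(\beta)\Big)\beta^2\,\E|\Cut|-\frac{(1-\theta)^2\beta^2}2\,\E\Psi.
\end{equation}

\paragraph{Fixed layouts.} Here the partition is deterministic. Lemma~\ref{lem:pert} gives $\E\sigma_e=\beta+O(\beta^2)$. Applied with additional edges of coupling zero between sites at distance two, it also gives $\E\Psi=O(\beta^2|\Cut|)$. Taking $\theta=0$ in \eqref{eq:theta}, we get
\begin{equation}\label{eq:fixlb}
K+O(m\eta)\ge\big(\tfrac12-O(\beta)\big)\beta^2|\Cut|.
\end{equation}

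\paragraph{General layouts.} Take $\theta=1/2$, which removes the first term on the right of \eqref{eq:theta}. It remains to bound $\E\Psi$. Note that $\Psi$ is the sum of $X_jX_{j'}$ over paths $j\sim i\sim j'$ whose ends lie in one phrase and whose middle lies in another. Define
\[
g_u(j,i,j')=9\cdot\mathbf 1[j,j'\in u,\ i\notin u]-\tfrac92\cdot\mathbf 1[j,j'\notin u,\ i\in u],
\qquad G_u(x)=\sum_{j\sim i\sim j'}g_u(j,i,j')\,x_jx_{j'}.
\]
Make each site red independently with probability $1/3$, and let $U$ be as in Theorem~\ref{thm:cut}. Given $X$, the mean of $g_U(j,i,j')$ over the coloring is as follows.
\begin{itemize}
\item If $j$ and $j'$ share a phrase that does not contain $i$, it is $9\cdot\frac29-\frac92\cdot\frac29=1$.
\item If the three sites lie in three different phrases, it is $9\cdot\frac2{27}-\frac92\cdot\frac4{27}=0$.
\item If $i$ shares a phrase with $j$ or $j'$, it is $0$.
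\end{itemize}
Hence $\E\Psi=\E\,G_U(X)$.

The sum $G_u$ has $O(|\partial u|)$ nonzero terms. Lemma~\ref{lem:pert}, on the graph with the additional edges, gives $\log\E_P\,e^{\beta G_u}=O(\beta^2|\partial u|)$. Now fix the coloring. Apply the inequality $\E_\mu\phi\le\KL(\mu\|P)+\log\E_P\,e^\phi$ with $\phi=\beta G_u$ and $\mu$ the law of $X$ given $U=u$. Averaging over $u$, and using $\partial U\subseteq\Cut$ and Theorem~\ref{thm:cut}, we obtain
\[
\beta\,\E\,G_U(X)\le H(U)+O(\beta^2)\,\E|\Cut|\le K+2m\eta+O(\beta^2)\,\E|\Cut|.
\]
Average over colorings and substitute in \eqref{eq:theta}. This gives
\begin{equation}\label{eq:adlb}
(1+\beta/8)K+O(m\eta)\ge\big(\tfrac14-O(\beta)\big)\beta^2\,\E|\Cut|.
\end{equation}
Both lower bounds now follow from \eqref{eq:cutsize}, \eqref{eq:fixlb} and \eqref{eq:adlb}, by choosing $\beta$ small, then $d$ large, and then $n$ large.

\subsection{Upper bounds}

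Partition $\Lambda$ into a grid of cubes of side $s$ and $O_s(n^{D-1})$ single sites. As in Appendix~\ref{app:upper}, the type and displacement of each token cost $O(\log(2s))$. Given that a token has shape $u$, the model draws its letters from $P_u$.

\paragraph{Fixed layouts.} Use the cubes as shapes, with $s=\lfloor(\log_2(d/2))^{1/D}\rfloor$. By \eqref{eq:split} and Lemma~\ref{lem:pert},
\[
K\le\big(\tfrac12+O(\beta)\big)\beta^2\,\frac{Dm}s+O(ms^{-D}\log(2s))+O_s(n^{D-1}),
\]
which is the required bound.

\paragraph{Adaptive shapes.} Fix an integer $M\ge2$, and put
\[
\lambda=8\log M,\qquad p=\big\lceil(\lambda/\beta^2)^{1/(D-1)}\big\rceil,\qquad\lambda_\beta=\beta^2p^{D-1}.
\]
As $\beta\to0$, we have $\lambda_\beta\to\lambda$ and $p\to\infty$. Let $s\ge2M+p$, and give each cube local coordinates in $\{0,\dots,s-1\}^D$. For each direction $h$, pack the range $\{M,\dots,s-M-1\}^{D-1}$ of the other coordinates with a grid of $(D-1)$-dimensional cubes of side $p$, called \emph{plaquettes}. They cover all but $O((M+p)s^{D-2})$ points of a face.

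Suppose that a cube has a neighboring cube in direction $-e_h$. For each plaquette of their common face, the encoder picks a height $y\in\{0,\dots,M-1\}$. It hands to the neighbor all sites over the plaquette whose $h$th coordinate is less than $y$. These sites have $h$th coordinate at most $M-2$, while sites handed over in another direction have $h$th coordinate at least $M$. So the transfers do not interfere with one another. The corner of a cube is never transferred, and it serves as the anchor.

The shape of a token is determined by the heights on its $2D$ faces, where outer faces have height $0$. The model draws these heights uniformly. Each plaquette between two cubes therefore costs $2\log M$. The dictionary has at most $M^{2Ds^{D-1}}2^{(s+M)^D}+2$ patterns, so we may take $s=(1-o(1))(\log_2d)^{1/D}$ as $d\to\infty$.

\paragraph{Choosing the heights.} For a given plaquette, let $Y_y=\beta\sum_e\sigma_e$, where the sum is over the $p^{D-1}$ edges over the plaquette between layers $y-1$ and $y$. The encoder picks a height that minimizes $Y_y$. For fixed real numbers $\theta_0,\dots,\theta_{M-1}$, Lemma~\ref{lem:pert} gives
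\[
\log\E\exp\Big(\sum_y\theta_yY_y\Big)=\lambda_\beta\sum_y\big(\theta_y+\theta_y^2/2\big)+O_{M,\theta}(\beta).
\]
As $\beta\to0$, the $Y_y$ therefore converge to independent $\mathcal N(\lambda,\lambda)$ variables, and they are uniformly integrable. It follows that $\E\min_yY_y\to\lambda-\sqrt\lambda\,\mu_M$, where $\mu_M$ is the expected maximum of $M$ independent standard Gaussians. The convergence is uniform in $s$, $n$ and the plaquette, because the error term above is.

Two other kinds of edges are cut between cubes. The first kind lies on the parts of faces not covered by plaquettes, and there are $O_{M,\beta}(m/s^2)$ such edges. The second kind lies on the side walls of the plaquettes. For each plaquette, these edges belong to $O(M)$ fixed sets of $p^{D-2}$ edges, one for each side and layer. Each set is cut either entirely or not at all. Let $Y'=\beta\sum_e\sigma_e$ over one such set. Since $\beta^2p^{D-2}=\lambda_\beta/p\to0$, Lemma~\ref{lem:pert} gives $\E e^{\pm Y'}\to1$, and hence $\E|Y'|\to0$. This convergence is also uniform.

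By \eqref{eq:split}, the expected cost of a plaquette, including its height and side walls, is at most
\[
2\log M+\big(\lambda-\sqrt\lambda\,\mu_M\big)-\lambda/2+o(1)\qquad\text{as }\beta\to0.
\]
We have $\mu_M/\sqrt{2\log M}\to1$ as $M\to\infty$. For $M$ large and then $\beta$ small, this cost is therefore at most $(1+\varepsilon/2)\lambda_\beta/4$. There are at most $Dm/(sp^{D-1})=Dm\beta^2/(s\lambda_\beta)$ plaquettes between cubes. Altogether,
\[
\frac Km\le\Big(1+\frac\varepsilon2\Big)\frac{D\beta^2}{4s}+O_{M,\beta}\Big(\frac{\log s}{s^2}\Big)+O_{M,s}\Big(\frac1n\Big).
\]
Taking $d$ large and then $n$ large completes the proof.\qed

\end{document}
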